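# Stability of a long Markovian cascade system with fast helping servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cascade of single-server stations $0,1,\dots,k$ in which an empty station takes a waiting customer from the next station whenever the queue there exceeds a fixed threshold. Arrivals are Poisson. Service times are exponential, with rate $\mu$ for a station's own customers and rate $\nu$ for transferred ones. Station $0$ has a fixed arrival rate $\lambda_0<\mu$, and the others have arrival rate $\lambda$. Assuming $\nu>\mu$, we determine the admissible overload $\lambda/\mu-1$ up to a constant factor. There are constants $a_1,a_2>0$ such that, for large $k$, the system is positive recurrent if the overload is at most $a_1\log k/\sqrt k$, and is not if the overload is at least $a_2\log k/\sqrt k$. In the first case, all effective traffic intensities stay away from one, uniformly in $k$. Flow balance alone would allow an overload that does not vanish with $k$. The assumption $\nu>\mu$ is needed, since otherwise the admissible overload is $O(1/k)$.

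## 1 Introduction

A cascade system is a line of single-server stations, each with its own arrivals. A server whose station is empty helps one neighbor by taking a waiting customer from it, provided the neighbor's queue exceeds a threshold. Its own customers keep preemptive priority. A station can therefore be stable although its arrival rate exceeds its service rate. We ask how much overload a cascade with many stations can carry in this way.

For two stations the answer is known. Morozov and Steyaert [11] give sufficient conditions for stability, and Miyazawa and Morozov [10] show that they are necessary and sufficient for renewal arrivals satisfying regularity conditions. Foley and McDonald [6] treat a related two-node network.

For more stations, Delgado and Morozov [3] obtain necessary conditions and sufficient conditions, which do not match. An explicit criterion was conjectured in [9] and disproved by Kim and Kim [7]. The exact criteria of [7] and [10, Theorem 5.1] involve the effective traffic intensities, that is, the stationary probabilities that the intermediate stations have customers of their own. These probabilities are not known explicitly. The same difficulty appears in the criteria of Borst, Jonckheere and Leskelä [2] for queues with coupled service rates. As far as we know, no earlier result identifies the order of the admissible overload in a long cascade.

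We find this order for the Markovian cascade with a common threshold, common service rates $\mu$ for own customers and $\nu>\mu$ for transferred customers, and an underloaded end station. If the other $k$ stations have arrival rate $\mu(1+\varepsilon)$, then stability is lost at

$$\varepsilon\asymp\frac{\log k}{\sqrt k},\qquad\text{equivalently}\qquad k\asymp\varepsilon^{-2}\log^2(1/\varepsilon).$$

This is Theorem 3.1. The loss of capacity cannot be seen from flow balance, which permits a fixed positive $\varepsilon$ for all $k$.

The following heuristic explains the order. Write $L=\log(1/\varepsilon)$. Since $\nu>\mu$, sparse idle time is amplified from one station to the next, and this breaks up busy periods of moderate length. A very long busy period, however, causes one at the next station that is longer by a fraction of order $\varepsilon$. Such periods arise with frequency $\exp(-\Theta(L^2/\varepsilon))$. They therefore cover the time axis after $\Theta(L^2/\varepsilon^2)$ stations.

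Instability follows by constructing these busy periods. Most of our work goes into stability, where every cheaper way of creating them has to be excluded.

The picture of rare growing droplets comes from bootstrap percolation; see Aizenman and Lebowitz [1], and van Enter and Hulshof [5], where a squared logarithm also occurs. We also use a restart argument of the kind familiar from oriented percolation [4], and a discrete quantitative analogue of the boundary property of Reiman and Williams [12]. Stolyar [13] studies a different long line of queues by particle system methods.

The paper has six sections. Section 2 collects facts on Poisson processes. Section 3 describes the model and states the theorem. Instability is proved in Section 4 and stability in Section 5. Section 6 lists remaining questions. Two auxiliary lemmas are proved in the appendix.

## 2 Poisson processes and their fluctuations

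Throughout, $C$ and $\gamma$ denote large and small positive constants that may change from line to line. They may depend on the fixed model parameters, but not on $\varepsilon$ or $k$. The number $\varepsilon>0$ is sufficiently small, and $L=\log(1/\varepsilon)$. For $J=[s,t]$, counts over $J$ refer to $(s,t]$.

Let $A,S,N$ be independent Poisson processes with rates $1+\varepsilon$, $1$, $\nu$. Put

$$W(J)=A(J)-S(J),\qquad \omega(J)=\sup_{I\subset J}W(I)\ge0,$$

where $I$ ranges over intervals.

**Lemma 2.1.**

(i) If $1\le|J|\le4\varepsilon^{-2}$, then $\mathbb E\exp\big(\sup_{I\subset J}|W(I)|/\sqrt{|J|}\big)\le C$. For each $y$, the probability $\mathbb P(W(J)\le-y\sqrt{|J|})$ is bounded away from zero, uniformly in $\varepsilon$ and such $J$.

(ii) If $|J|\ge1$, then $\mathbb P(W(J)\ge\varepsilon|J|+\sqrt{|J|})\ge\gamma$.

(iii) For $T,x\ge1$, with probability at least $1-CTe^{-\varepsilon x/4}$, all intervals $J\subset[0,T]$ satisfy

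$$\tfrac12\varepsilon|J|-x<W(J)<2\varepsilon|J|+x,\qquad N(J)<2\nu|J|+x.$$

*Proof.* Parts (i) and (ii) follow from Doob's inequality and the central limit theorem. For (iii), consider the three processes

$$W([0,t])-2\varepsilon t,\qquad \tfrac12\varepsilon t-W([0,t]),\qquad N([0,t])-2\nu t.$$

The exponential of $\varepsilon/4$ times each of them is a supermartingale. Apply the maximal inequality from each integer time, allowing for the points in the preceding unit interval. ∎

We will use many independent Poisson processes, some for arrivals and the others for services. An event is *favorable* if it is preserved by deleting arrival points and by adding service points. Its complement is *unfavorable*. The Harris–FKG inequality [8, Theorem 20.4] states that

$$\mathbb P(E\cap E')\ge\mathbb P(E)\,\mathbb P(E') \tag{2.1}$$

if $E,E'$ are both favorable or both unfavorable.

## 3 Long cascade system

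The stations are $0,1,\dots,k$, and station $n-1$ helps station $n$. This reverses the numbering in [10].

Class-$n$ customers arrive at station $n$ in a Poisson process with rate $\lambda_n>0$ and are served there at exponential rate $\mu$. Let $Q_n(t)$ be their number at station $n$, including the one in service. Fix an integer $c\ge1$. Whenever $n\ge1$, $Q_n>c$ and station $n-1$ is empty, one waiting customer moves from station $n$ to station $n-1$. There it is served at exponential rate $\nu$ while $Q_{n-1}=0$, and is preempted otherwise. Served customers leave. All arrival processes and service times are independent.

Let $H_n(t)\in\{0,1\}$ count the transferred customers at station $n-1$. Then

$$\boldsymbol X_k=(Q_0,\dots,Q_k,H_1,\dots,H_k)$$

is an irreducible Markov chain on the states reachable from the empty state. The system is *stable* if this chain is positive recurrent. In that case, let $p_n$ be the stationary probability that $Q_n=0$. The effective traffic intensity is $\rho_n^*=1-p_n$.

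Each $\boldsymbol X_n$, $n\le k$, is itself a Markov chain. We use the following countable-state form of [10, Lemma 5.1].

**Lemma 3.1.** Suppose that, from the empty state,

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb P(Q_n(s)=0)\,ds\ge v_*>0,\qquad 0\le n\le k.$$

Then the system is stable, and $\rho_n^*\le1-v_*$ for all $n$.

*Proof.* Use induction on $n$. If $\boldsymbol X_{n-1}$ is positive recurrent, its distributions are tight. The assumption then gives a finite set in which $\boldsymbol X_n$ spends a positive upper mean fraction of time, so $\boldsymbol X_n$ is positive recurrent. The case $n=0$ needs only the last step. The bound on $\rho_n^*$ follows from the ergodic theorem. ∎

We first record what flow balance gives.

**Proposition 3.1.** If $\lambda_1=\dots=\lambda_k=\lambda$ and the system is stable, then

$$\lambda-\mu<\frac{\mu-\lambda_0}{\sum_{j=1}^k(\mu/\nu)^j}. \tag{3.1}$$

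*Proof.* In stationarity, upward and downward jumps of $Q_n+H_n$ have equal rates. Hence

$$\lambda_n=\mu(1-p_n)+\nu\,\mathbb P(H_n=1,Q_{n-1}=0)\le\mu(1-p_n)+\nu p_{n-1}. \tag{3.2}$$

Iterate this from $p_0=1-\lambda_0/\mu$ and use $p_k>0$. ∎

For $k=1$ and $\lambda_0<\mu$, (3.1) is the exact condition of [10, Theorem 3.1]. If $\nu>\mu$, its right side has a positive limit as $k\to\infty$. The true behavior is different.

**Theorem 3.1.** Fix $0<\lambda_0<\mu<\nu$ and $c\ge1$. There are positive constants $a_1,a_2,v_*,k_0$ such that the following hold for all $k\ge k_0$.

(i) The system is stable, with $\rho_n^*\le1-v_*$ for $0\le n\le k$, if

$$\lambda_n\le\mu\Big(1+a_1\frac{\log k}{\sqrt k}\Big),\qquad 1\le n\le k.$$

(ii) The system is not stable if

$$\lambda_n\ge\mu\Big(1+a_2\frac{\log k}{\sqrt k}\Big),\qquad 1\le n\le k.$$

**Remark 3.1.** Part (i) fails for $\nu\le\mu$. By (3.1), the admissible overload is then $O(1/k)$, and it is exponentially small if $\nu<\mu$. Part (ii) holds for every $\nu>0$.

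From now on we rescale time so that $\mu=1$. If $\varepsilon=a\log k/\sqrt k$, then $\varepsilon^{-2}L^2\sim k/(4a^2)$. Thus Theorem 3.1 follows from the next two propositions, which hold for all sufficiently small $\varepsilon$.

**Proposition 3.2.** Let $\nu>0$. If $\lambda_n\ge1+\varepsilon$ for $1\le n\le k$ and $k\ge C\varepsilon^{-2}L^2$, then the system is not stable.

**Proposition 3.3.** Let $\lambda_0<1<\nu$. If $\lambda_n\le1+\varepsilon$ for $1\le n\le k$ and $k\le\gamma\varepsilon^{-2}L^2$, then the assumption of Lemma 3.1 holds with $v_*$ independent of $\varepsilon$ and $k$.

## 4 System dynamics and proof of instability

### 4.1 Dynamics of the cascade system

We drive the services by independent Poisson processes $S_n$ with rate $1$ and $N_n$ with rate $\nu$. At a point of $S_n$, a customer leaves $Q_n$ if $Q_n>0$. At a point of $N_n$, the customer transferred from station $n$ leaves if $H_n=1$ and $Q_{n-1}=0$.

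In this section, $A_n$ is a Poisson substream, with rate $1+\varepsilon$, of the arrivals at station $n\ge1$. Define $W_n$ and $\omega_n$ as in Section 2.

Any two transfers from station $n$ are separated by a point of $N_n$. Hence, if $Q_{n-1}>0$ on $[a,b]$, then

$$Q_n(t)\ge\begin{cases}W_n([a,t]),&a\le t\le b,\\ W_n([a,t])-N_n([b,t])-1,&t>b.\end{cases} \tag{4.1}$$

### 4.2 The proof of Proposition 3.2

We first create one long busy period. Define

$$l_1=\varepsilon^{-1},\qquad g_n=\sqrt{l_n}+\varepsilon l_n,\qquad l_{n+1}=l_n-1+\frac{g_n}{4(1+\nu)}.$$

Since $l_{n+1}-l_n\ge\gamma g_n$, the first index $n_1$ with $l_{n_1}\ge\varepsilon^{-6}$ satisfies $n_1\le CL/\varepsilon$.

At station $1$, require two points of $A_1$ in $[0,1]$ and no point of $S_1$ or $N_1$ in $[0,1+l_1]$. This has probability at least $e^{-C/\varepsilon}$ and gives $Q_1>0$ on $[1,1+l_1]$. At station $n+1\le n_1$, require:

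- $W_{n+1}([n,t])\ge1$ for all $t\in[n+1,n+l_n]$;
- $W_{n+1}([n,n+l_n])\ge g_n$;
- $S_{n+1}$ and $N_{n+1}$ together have at most $g_n/2$ points in $[n+l_n,n+1+l_{n+1}]$.

The first event has probability at least $\gamma\varepsilon$, because the walk $W$ never goes below its starting value with probability $\varepsilon/(1+\varepsilon)$. By Lemma 2.1(ii) and (2.1), the first two together have probability at least $\gamma\varepsilon$. The third is independent of them and has probability at least $1/2$ by Markov's inequality.

By (4.1) and induction, these requirements imply $Q_n>0$ on $[n,n+l_n]$ for $n\le n_1$, from any initial state. They involve only times in $[0,\varepsilon^{-7}]$ and have joint probability at least $e^{-\Phi}$, where $\Phi=CL^2/\varepsilon$.

Put $T=e^{2\Phi}$ and repeat this experiment on disjoint subintervals of $[0,T]$. With probability $1-o(\varepsilon)$, $Q_{n_1}$ is positive on some subinterval of length $\varepsilon^{-6}$. Also with probability $1-o(\varepsilon)$, the bounds of Lemma 2.1(iii) with $x=\varepsilon^{-3}$ hold on $[0,2T]$ at all stations $1\le n\le\varepsilon^{-3}$.

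Work on these events and restrict time to $[0,2T]$. If $Q_{n-1}>0$ on $[a,b]$ and $b-a\ge\varepsilon^{-6}$, then (4.1) gives

$$Q_n>0\quad\text{on}\quad\Big[a+4\varepsilon^{-4},\ b+\frac{\varepsilon(b-a)}{8\nu}\Big].$$

The length has grown by a factor at least $1+\varepsilon/(16\nu)$. After $n_2=\lceil C\Phi/\varepsilon\rceil$ further stations it exceeds $2T$, while the left endpoint is at most $T+4\varepsilon^{-4}n_2<2T$.

Thus $\mathbb P(Q_{n_1+n_2}(2T)=0)=o(\varepsilon)$, uniformly in the initial state. If the system were stable and $k>n_1+n_2$, we would have $p_{n_1+n_2}=o(\varepsilon)$. But (3.2) gives $\nu p_{n_1+n_2}\ge\varepsilon$. Since $n_1+n_2\le C\varepsilon^{-2}L^2$, the proposition follows. ∎

## 5 Proof of stability

### 5.1 A dominating process

Assume the hypotheses of Proposition 3.3. For $n\ge1$, let $A_n$ now be a Poisson process with rate $1+\varepsilon$ containing the arrivals at station $n$. Let $A_0$ be the arrivals at station $0$, and let $N_0$ be empty. We take these processes on the whole time axis and for all $n\ge0$, and call $n$ the *level*.

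Set $Y_n(t)=0$ for $t\le0$. Afterwards, $Y_n$

- increases by one at points of $A_n$;
- decreases by one at points of $S_n$ that find $Y_n>0$;
- decreases by one at points of $N_n$ that find $Y_n>c$ and $Y_{n-1}=0$.

These rules preserve the coordinatewise order. Deleting arrival points or adding service points can only decrease $Y$.

If the cascade starts empty, then $Q_n\le Y_n$ for all $n$. The only case to check is a point of $N_n$ that finds $Q_n=Y_n>c$ and $Y_{n-1}=0$. Then $Q_{n-1}=0$ and $H_n=1$, so the transferred customer leaves and is replaced, and $Q_n$ decreases too.

Let $M_n(J)$ count the points of $S_n$ in $J$ that find $Y_n=0$; we call them *unused services*. Let $G_n(J)$ count the points of $N_n$ in $J$ that find $Y_{n-1}=0$. An interval is *blocked* at level $n$ if $Y_n>c$ throughout it. Nothing is blocked at negative levels. For $J=[s,t]$,

$$Y_n(t)\le Y_n(s)+\omega_n(J), \tag{5.1}$$

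$$Y_n(t)=Y_n(s)+W_n(J)-G_n(J)\quad\text{if $J$ is blocked at level $n$}. \tag{5.2}$$

For $r\in\{1,2,4,\dots\}$, an *$r$-cell* is an interval $[ir,(i+1)r]$ with $i\in\mathbb Z$. The cell of the same length preceding $J$ is $J^-$. A *box* is a time interval times a range of levels. Events determined by the Poisson points in disjoint boxes are independent.

### 5.2 Auxiliary lemmas

On an $r$-cell $J$, run a queue without help, driven by $A_n,S_n$ and started from $c+\omega_n(J^-)$. Let $Z_n(J)$ be the set of times at which it is empty. For $n=0$, and for this definition only, first add independent points to $A_0$ to raise its rate to $1+\varepsilon$. If $J^-$ is not blocked at level $n$, this queue dominates $Y_n$ on $J$ by (5.1).

Given a constant $q_0>0$, call $J$ *productive* at level $n$ if this queue has an unused service and

$$|Z_n(J)|\ge q_0\sqrt r,\qquad N_{n+1}(Z_n(J))\ge q_0\sqrt r.$$

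For an $R$-cell $J$ and $r\le R$, let $G_n^r(J)$ be the sum of $N_n(Z_{n-1}(I))$ over the $r$-cells $I\subset J$ other than the first. Put $G_0^r=0$. Given a constant $\kappa>0$, call $J$ *$r$-draining* at level $n$ if

$$\omega_n(J)\le\kappa R/\sqrt r\le G_n^r(J)-W_n(J).$$

This is a favorable event determined by $J\times[n-1,n]$.

**Lemma 5.1.** The constants $q_0,\kappa$ can be chosen so that the following hold for $1\le r\le R\le\varepsilon^{-2}$.

(i) An $r$-cell is productive with probability at least $q_0$.

(ii) An $R$-cell is $r$-draining with probability at least $1-Ce^{-\gamma\sqrt{R/r}}$.

(iii) Suppose $[a,b]$ is a union of $R$-cells that are $r$-draining at level $n$, and contains no $r$-cell blocked at level $n-1$. Then its $R$-cells blocked at level $n$ form an initial run of total length at most $Y_n(a)\sqrt r/\kappa$.

*Proof.* (i) The number of unused services is at least $-W_n(J)-c-\omega_n(J^-)$. By Lemma 2.1(i), it is at least $\sqrt r$ with probability at least $2\delta$, for some constant $\delta>0$. The number occurring before the idle time reaches $\delta\sqrt r$ has mean at most $\delta\sqrt r$, so it reaches $\sqrt r$ with probability at most $\delta$.

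Hence, with probability at least $\delta$, there is an unused service and $|Z_n(J)|\ge\delta\sqrt r$. Given $A_n$ and $S_n$, the count $N_{n+1}(Z_n(J))$ is Poisson with mean $\nu|Z_n(J)|$. This proves (i).

(ii) Alternate $r$-cells are productive independently. For $n\ge1$, therefore, $G_n^r(J)\ge q_0^2R/(4\sqrt r)$ except with probability $Ce^{-\gamma R/r}$. For $n=0$, we have $-W_0(J)\ge(1-\lambda_0)R/2$ except with probability $e^{-\gamma R}$. Take $\kappa=\min\{q_0^2/8,(1-\lambda_0)/2\}$ and bound $\omega_n(J)$ by Lemma 2.1(i).

(iii) Here $G_n\ge G_n^r$ on each $R$-cell. By (5.2), $Y_n$ falls by at least $\kappa R/\sqrt r$ across a blocked cell. By (5.1), it is at most $c+\kappa R/\sqrt r$ at the end of an unblocked one. So a blocked cell cannot follow an unblocked one, and the length bound follows. ∎

For an $r$-cell $J=[t-r,t]$, put $J^*=[t-4r,t-r]$. This interval contains exactly one $2r$-cell. Say that $J$ has *depth* $i$ at a level if the longest cell in $J$ blocked at that level has length $2^{-i}r$. If there is none, define $i$ by $2^{-i}r=1/2$.

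The next lemma expresses the amplification of idle time. It is the only place where $\nu>1$ is used, and it is proved in Appendix A.1.

**Lemma 5.2.** There are integer constants $\alpha\ge1000$, $\ell$ and $r_0$, with $\ell2^{-\alpha}\le1/8$, having the following property. Let $n\ge0$ and let $J$ be an $r$-cell with $r_0\le r\le\varepsilon^{-2}$. There are unfavorable events $E_i(n,J)$, $0\le i\le1+\log_2r$, determined by $(J^*\cup J)\times[n-\ell,n]$, such that

$$\sum_i2^{(\alpha+1)i}\sqrt{\mathbb P(E_i(n,J))}\le\frac18. \tag{5.3}$$

The event $E_i(n,J)$ occurs whenever $J$ is blocked at level $n$, $J^*$ is blocked at no level in $(n-\ell,n]$, and $J$ has depth $i$ at level $n-\ell$.

We use it to trace a blocked cell back through the levels.

**Lemma 5.3.** Let $r_0\le r\le R\le\varepsilon^{-2}$ be powers of two, let $s\ge1$ be an integer, and let $J$ be an $r$-cell with right endpoint $t$. There is an unfavorable event $F(n,J,R,s)$, determined by the box $[t-4sR,t]\times[n-\ell s,n]$, with

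$$\mathbb P(F(n,J,R,s))\le(r_0/r)^\alpha+4^{-s}(R/r)^\alpha. \tag{5.4}$$

Suppose that $J$ is blocked at level $n$ and this event does not occur. Then there are at most $s+1$ intervals in $[t-4sR,t]$, each blocked at some level of the box, whose union is connected. One of them is $J$, and one contains a $2R$-cell.

*Proof.* Consider paths starting at $(n,J)$. From $(n',I)$ with $n'\ge0$ and $r_0\le|I|\le R$, allow two kinds of step.

- An *up step* goes to $(j,I')$, where $n'-\ell<j\le n'$ and $I'$ is the $2|I|$-cell in $I^*$. It is always open and has weight $1$.
- A *down step* goes to $(n'-\ell,I')$, where $I'$ is one of the $2^i$ equal parts of $I$. It is open if $E_i(n',I)$ occurs, and has weight $\sqrt{\mathbb P(E_i(n',I))}$.

Along a fixed path, the first, third, fifth, … down steps use disjoint sets of levels, and so do the second, fourth, … down steps. Thus the probability that the path is open is at most the product of its weights.

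By (5.3), the sum of weight times $(|I|/|I'|)^\alpha$ over all steps from a given position is at most $\ell2^{-\alpha}+1/8\le1/4$. Hence an open path of $j$ steps ending with length at most $r'$ exists with probability at most $4^{-j}(r'/r)^\alpha$.

Let $F$ be the event that an open path either reaches a length below $r_0$ within $s$ steps, or has $s$ steps and ends with length at most $R$. This gives (5.4). Each step moves the left endpoint to the left by at most $3R$, so $F$ is determined by the stated box.

If $J$ is blocked, build a path as follows. At $(n',I)$, if $I^*$ is blocked at a level in $(n'-\ell,n']$, step up to that level. Otherwise step down to a longest blocked cell in $I$, or to a part of length $1/2$ if there is none. This path is open by Lemma 5.2. Off $F$, it reaches length $2R$ within $s$ steps. Take the intervals to be $J$, the $I^*$ of its up steps, and the $I'$ of its down steps. ∎

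We now fix the scales. Let $u,U,\Lambda$ be the least powers of two not below $\varepsilon^{-1/4}$, $\varepsilon^{-1.1}$, $\varepsilon^{-7}$, respectively. Put

$$s_0=\lceil2\alpha\log_2(1/\varepsilon)\rceil,\qquad m_0=\ell s_0,\qquad F(n,J,R)=F(n,J,R,s_0).$$

Then (5.4) gives

$$\mathbb P(F(n,J,R))\le2(r_0/|J|)^\alpha, \tag{5.5}$$

which is at most $\varepsilon^{200}$ when $|J|=u$. A *site* is a $U$-cell. It is *clear* at a level if it contains no $u$-cell blocked at that level.

The next lemma produces a clear stretch of sites by trying on order $L$ time scales and order $L$ levels. This is the source of the factor $L^2$. It is proved in Appendix A.2.

**Lemma 5.4.** There is an integer $m$, with $4(m_0+1)\le m\le CL$, such that the following holds. For each $n\ge0$ and each nonnegative multiple $a$ of $U$, there is an event $\mathcal H(n,a)$, determined by $[a-u,a+\varepsilon^{-1.9}]\times(n,n+m]$, with

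$$\mathbb P(\mathcal H(n,a)^c)\le e^{-\gamma L^2}.$$

If it occurs and $[a-u,a]$ is blocked at no level in $(n,n+m]$, then $[a,a+\varepsilon^{-1.9}]$ contains at least $\varepsilon^{-0.3}$ consecutive sites that are clear at all levels in $[n+m-m_0,n+m]$.

### 5.3 Unused services on a finite horizon

**Proposition 5.1.** There are constants $v,\gamma_0\in(0,1)$ such that, with probability at least $1-e^{-\gamma_0L^2/\varepsilon}$,

$$M_n(J)\ge v|J|-\varepsilon^{-3}\quad\text{for all intervals }J\subset[0,2\Lambda]\text{ and all }0\le n\le\varepsilon^{-3}. \tag{5.6}$$

*Proof.* We track a set of exceptional sites and show that it stays small. We consider sites in $[0,2\Lambda]$ and levels up to $2\varepsilon^{-3}$. Sites at negative times are always clear. For a set $D$ of sites, $|D|$ is its cardinality and $\#D$ is its number of components, that is, maximal runs of consecutive sites.

*Step 1: good sites.* Fix a power of two $r_1\ge r_0$ with $2(r_0/r_1)^\alpha\le q_0/2$, and put $v=q_0/(4r_1)$. A site $x$ is *good* at level $n\ge1$ if:

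(a) every $u^2$-cell in $x^{--}\cup x^-\cup x$ is $u$-draining at level $n$;

(b) $F(n,J,u^2)$ occurs for no $u$-cell $J\subset x$;

(c) for at least $vU$ of the $r_1$-cells $J\subset x$, the cell $J$ is productive at level $n-1$ and $F(n-1,J^-,u^2)$ does not occur.

Otherwise $x$ is *bad*. Each cell qualifies in (c) with probability at least $q_0/2$, and cells at mutual distances at least $5s_0u^2$ qualify independently. Apply Hoeffding's inequality within residue classes for (c), Lemma 5.1(ii) for (a), and (5.5) for (b). This shows that $x$ is bad with probability at most $\varepsilon^{100}$. The event is determined by $(x^{--}\cup x^-\cup x)\times[n-m_0-1,n]$.

Suppose $x$ is good at level $n$, and $x^{--},x^-,x$ are clear at levels $n-m_0-1,\dots,n-1$. Then:

1. $G_n(x)\ge vU$ and $M_{n-1}(x)\ge vU$.
2. If $x$ is blocked at level $n$, so is $x^-$.
3. If $x^{--}$ is not blocked at level $n$, then $x$ is clear at level $n$.

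For property 1, Lemma 5.3 shows that the cells $J^-$ in (c) are not blocked at level $n-1$. Property 2 follows from (a) and Lemma 5.1(iii). For property 3, the same lemma excludes blocked $u^2$-cells in $x^-\cup x$ at level $n$, and then (b) and Lemma 5.3 apply.

*Step 2: growth of the exceptional set.* We construct sets $D_n$ such that

$$\text{every site outside $D_n$ is clear at levels } n-m_0,\dots,n. \tag{5.7}$$

Let $D_0$ consist of the sites that are not clear at level $0$. Write $D^\to$ for $D$ with the two sites following each component added. Given $D_{n-1}$, define

$$D_n'=(D_{n-1}\cup\{\text{sites bad at level }n\})^\to,\qquad D_n=(D_n'\cup B_n)^\to,$$

where $B_n$ is the set of sites outside $D_n'$ that are blocked at level $n$. Property 3 gives (5.7). By property 2, each run of $B_n$ directly follows a component of $D_n'$.

To bound $|B_n|$, define stopping times successively, starting from time $0$. Each is the first time that $W_n([0,t])-2\varepsilon t$ is at least $U/2$ above its infimum since the previous one. Let $\chi_n(J)$ count them in $J$, and put $\chi_n=\chi_n([0,2\Lambda])$. Then

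$$W_n(J)\le2\varepsilon|J|+U(1+\chi_n(J)).$$

At most $\#D_n'$ maximal blocked intervals of level $n$ contain sites of $B_n$. Cut each at the end of its last such site. Each resulting interval $J$ starts with $Y_n=c+1$, so $G_n(J)\le W_n(J)$ by (5.2). All full sites in $J$ belong to $D_n'\cup B_n$. Summing over these intervals and using property 1,

$$v|B_n|\le2\varepsilon\big(|D_n'|+|B_n|+\#D_n'\big)+\#D_n'+\chi_n.$$

Let $z_n$ be $\chi_n$ plus the number of sites bad at level $n$. For a constant $C_1\ge1$, we obtain

$$|D_n|\le(1+C_1\varepsilon)|D_{n-1}|+C_1(\#D_{n-1}+z_n),\qquad\#D_n\le\#D_{n-1}+z_n. \tag{5.8}$$

*Step 3: repair.* Divide the positive levels into blocks of $m$ levels. At the last level $n$ of a block, call the set just constructed $D^+$. We reduce it before continuing. For each component $\Gamma$ of $D^+$, the site preceding $\Gamma$ is clear at every level of the block.

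Call $\Gamma$ *large* if its time length exceeds $\varepsilon^{-1.9}$. Let $a$ be its left endpoint. If $\mathcal H(n-m,a)$ occurs, delete the consecutive sites provided by Lemma 5.4. Otherwise record a *large failure*.

For a small $\Gamma$, let $R$ be the least power of two not below its time length. Record a *small failure* if $F(j,J,R)$ occurs for some $u$-cell $J\subset\Gamma$ and some $j\in[n-m_0,n]$. Otherwise delete all of $\Gamma$.

To justify the last deletion, suppose such a $J$ were blocked at such a level $j$. Since $2R$ is at least the time length of $\Gamma$ plus $U$, the intervals of Lemma 5.3 would cover the site preceding $\Gamma$. Each meets that clear site in length less than $2u$. This is impossible, because $2u(s_0+1)<U$.

The reduced set therefore satisfies (5.7), and we take it as $D_n$.

*Step 4: counting exceptions.* Fix a small constant $\eta>0$. We claim that, except with probability $e^{-\gamma L^2/\varepsilon}$,

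$$|D_0|\le\frac1\varepsilon,\qquad\sum_nz_n\le\frac{CL^2}{\varepsilon},\qquad f_{\rm small}\le\frac{CL^3}{\varepsilon},\qquad f_{\rm large}\le\frac\eta\varepsilon, \tag{5.9}$$

where $f_{\rm small}$ and $f_{\rm large}$ count failures over all blocks, and $\gamma$ depends on $\eta$.

Level $0$ is a stable $M/M/1$ queue. Its busy period $\sigma$ satisfies $\mathbb E\exp(\gamma\sigma1(\sigma\ge u))\le1+Ce^{-\gamma u}$. At most $4\Lambda$ busy periods start in $[0,2\Lambda]$, except with probability $e^{-\gamma\Lambda}$. If $|D_0|>1/\varepsilon$, those of length at least $u$ have total length at least $u/\varepsilon$. So the first bound fails with probability at most $Ce^{-\gamma u/\varepsilon}$.

By Lemma 2.1(iii) and the strong Markov property, $\mathbb P(\chi_n\ge i)\le\varepsilon^{100i}$. The $\chi_n$ are independent, so $\mathbb P(\sum_n\chi_n\ge L/\varepsilon)\le2\varepsilon^{50L/\varepsilon}$.

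Each of the other three kinds of exception is witnessed by an event from a deterministic list of at most $\varepsilon^{-10}$ events. If each has probability at most $q$, then $i$ of them with disjoint boxes occur with probability at most $(\varepsilon^{-10}q)^i$.

- The box of a bad site meets $O(L)$ other such boxes. So $CL^2/\varepsilon$ bad sites yield at least $L/\varepsilon$ disjoint boxes, and $q=\varepsilon^{100}$.
- Choose one witness for each small failure. There are $O(L)$ values of $R$. For a given $R$ and block, the components are disjoint and longer than $R/2$, so each witness box meets $O(L)$ others. Boxes in different blocks are disjoint. Thus $CL^3/\varepsilon$ small failures yield at least $L/\varepsilon$ disjoint boxes, and $q=\varepsilon^{200}$.
- Distinct large failures have disjoint boxes, and $q=e^{-\gamma L^2}$.

This proves (5.9).

*Step 5: the exceptional set stays small.* Work on (5.9). Put

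$$\beta=2C_1m,\qquad g=e^{C_1\varepsilon m},\qquad\Psi(D)=|D|+\beta\,\#D.$$

Choose $\eta$ so small that $g^{\eta/\varepsilon}\le\varepsilon^{-0.05}$. If a block starts from $D$, and $z$ is the sum of its $z_n$, then (5.8) gives

$$|D^+|\le g\,(\Psi(D)+\beta z). \tag{5.10}$$

Suppose $|D^+|\le\varepsilon^{-1.1}$. After repair, the contribution of a component $\Gamma$ to $\Psi$ is at most

- $0$, if it is small and deleted;
- $|\Gamma|-\varepsilon^{-0.3}+2\beta\le|\Gamma|/g$, if it is large and repaired;
- $|\Gamma|+\beta\le|\Gamma|/g+2\beta$, if it is a small failure, since then $|\Gamma|\le\varepsilon^{-0.8}$;
- $|\Gamma|+\beta$, if it is a large failure.

If the block has $f$ failures, the new value of $\Psi$ is therefore at most

$$g^{1(\text{the block has a large failure})}\,(\Psi(D)+\beta z)+2\beta f.$$

By (5.9), (5.10) and induction over blocks,

$$|D^+|\le g^{1+\eta/\varepsilon}\,CL^4/\varepsilon\le\varepsilon^{-1.1}$$

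in every block. Hence $|D_{n+1}'|\le\varepsilon^{-1.1}$ for all $n\le\varepsilon^{-3}$. Property 1 now gives $M_n(J)\ge v\big(|J|-U(\varepsilon^{-1.1}+2)\big)$, which implies (5.6). ∎

### 5.4 The proof of Proposition 3.3

Let $T$ be the largest multiple of $\Lambda$ not exceeding $e^{\gamma_0L^2/(5\varepsilon)}$. We first extend (5.6) to $[0,T]$.

Let $Y^{(i)}$ be driven by the same points as $Y$, but started empty at time $i\Lambda$. With probability at least $1-T^{-4}$, each $Y^{(i)}$ with $0\le i<T/\Lambda$ satisfies (5.6) on $[i\Lambda,(i+2)\Lambda]$.

We have $Y^{(i-1)}\ge Y^{(i)}$. Once their levels below $n$ agree, level $n$ agrees from the next zero of $Y_n^{(i-1)}$ onward. By (5.6), this takes time at most $2\varepsilon^{-3}/v$. So all levels up to $k$ agree from time $(i+1)\Lambda$ onward. Inductively, $Y=Y^{(i)}$ at these levels from that time onward.

Together with Lemma 2.1(iii), this gives an event $\mathcal G$, determined by times in $[0,T]$ and of probability at least $1-2T^{-4}$, on which

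$$M_n(J)\ge\frac v2|J|-2\varepsilon^{-3},\qquad W_n(J)\le2\varepsilon|J|+\varepsilon^{-3} \tag{5.11}$$

for all $J\subset[0,T]$ and $n\le k$. By (5.1), also $Y_n(T)\le2\varepsilon^{-3}$ on $\mathcal G$.

Let $Y^y\ge Y$ start from an arbitrary state $y$ at time $0$. Put $t_{-1}=0$, and let $t_n$ be the first time at or after $t_{n-1}$ when $Y_n^y=Y_n$, capped at $T$. On $[t_{n-1},T]$ the difference $Y_n^y-Y_n$ is nonincreasing. While positive, it falls by one at each unused service of $Y_n$. Thus (5.1) and (5.11) give, on $\mathcal G$,

$$Y_n^y(T)-y_n\le2\varepsilon t_{n-1}-\frac v2(t_n-t_{n-1})+5\varepsilon^{-3}. \tag{5.12}$$

Define $w_n=(1-8\varepsilon/v)^n$ and $V(y)=\sum_{n=0}^kw_ny_n$. Since $2\varepsilon\sum_{n>j}w_n\le vw_j/4$, summing (5.12) gives

$$V(Y^y(T))-V(y)\le-\frac v4w_kt_k+5(k+1)\varepsilon^{-3}\quad\text{on }\mathcal G.$$

Off $\mathcal G$, bound the increase by the total number of arrivals. By the Cauchy–Schwarz inequality, its expected contribution is at most $CkT\cdot T^{-2}$. Hence, for every $y$,

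$$\mathbb EV(Y^y(T))-V(y)\le-\frac v4w_k\,\mathbb E[t_k;\mathcal G]+\varepsilon^{-7}. \tag{5.13}$$

If $k\le\gamma\varepsilon^{-2}L^2$ with $\gamma$ small, then $w_k\ge T^{-1/2}$. Apply (5.13) to $Y$ on successive intervals of length $T$. Since $V\ge0$ and $V(Y(0))=0$, the average of $\mathbb E[t_k;\mathcal G]$ over any initial number of these intervals is at most $4\varepsilon^{-7}T^{1/2}/v\le T/4$.

In each interval, on $\mathcal G$, every level $n\le k$ has at least $\frac v2(T-t_k)-2\varepsilon^{-3}$ unused services. The expected number of unused services equals the expected time at zero. Therefore

$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P(Y_n(s)=0)\,ds\ge\frac v4,\qquad 0\le n\le k.$$

Since $Q_n\le Y_n$, Proposition 3.3 holds with $v_*=v/4$. This completes the proof of Theorem 3.1. ∎

## 6 Concluding remarks

Theorem 3.1 shows that short cascades can give a misleading impression of long ones. For $\nu>\mu$ and a small overload $\varepsilon$, the first $\gamma\varepsilon^{-2}L^2$ stations have effective traffic intensities bounded away from one, uniformly in $\varepsilon$. Yet a cascade that is a constant factor longer is unstable.

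We have not shown that stability is monotone in the common arrival rate, or that $a_1$ and $a_2$ can be taken arbitrarily close. We have also not determined the order of the admissible overload when $\nu\le\mu$. Finally, both the comparison $Q\le Y$ and the independence of disjoint boxes use the exponential assumptions. An extension to the renewal inputs of [10] would need replacements for them.

## Appendix

### A.1 Proof of Lemma 5.2

We first show that little help is wasted on the diffusion scale.

**Lemma A.1.** Consider levels $0,\dots,\ell$ following the rules of $Y$ from an arbitrary initial state. Suppose all have arrival rate $1+\varepsilon$ and level $0$ receives no help. Let $I_j(t)$ be the time that $Y_j$ spends at zero in $[0,t]$. Then

$$\mathbb EI_j(t)\le C_\ell\sqrt t,\qquad1\le t\le2\varepsilon^{-2}. \tag{A.1}$$

For $j\ge1$ and powers of two $2\le r\le\varepsilon^{-2}$,

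$$\mathbb E\int_0^r1(Y_{j-1}=0,\ Y_j\le c)\,dt\le C_\ell\frac{\sqrt r}{\log r}. \tag{A.2}$$

*Proof.* Flow balance at the last unused service gives

$$M_j([0,t])\le\sup_{s\le t}\big(-W_j([0,s])\big)+G_j([0,t]).$$

Thus $\mathbb EI_j(t)\le C\sqrt t+\nu\,\mathbb EI_{j-1}(t)$, with $I_{-1}=0$. This proves (A.1).

Let $X=(Y_{j-1},Y_j)$ and $f(x)=\sqrt{1+|x|^2}$. This function is $1$-Lipschitz. Also $\partial_1^2f=(1+x_2^2)/f^3$, symmetrically for $\partial_2^2f$, and $f$ at most doubles within distance one. Hence its discrete Laplacian is at least $1/(8f)$.

The additional arrival rate $\varepsilon$ contributes a nonnegative term to the generator. So the generator applied to $f(X)$ is at least

$$\frac1{8f(X)}-C\sum_{i=\max(0,j-2)}^j1(Y_i=0).$$

Dynkin's formula, (5.1) and (A.1) give

$$\mathbb E\int_0^{2r}\frac{dt}{f(X(t))}\le C_\ell\sqrt r. \tag{A.3}$$

Let $b$ be a power of two with $b^2\le r$, and divide $[0,r]$ into intervals of length $b^2$. In each, let $\sigma$ be the first time, if any, with $Y_{j-1}=0$ and $Y_j\le c$. Given the past at $\sigma$, that interval contributes at most $C_\ell b$ in mean to the integral in (A.2), by (A.1).

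By (5.1), with conditional probability at least $1/2$ we have $f(X)\le Cb$ throughout $[\sigma,\sigma+b^2]$. These last intervals cover almost every time at most twice. Thus the left side of (A.2) is at most

$$\frac{C_\ell}{b}\,\mathbb E\int_0^{2r}1(f(X(t))\le Cb)\,dt.$$

Sum over the at least $\frac12\log_2r$ choices of $b$. Since $\sum_bb^{-1}1(f\le Cb)\le2C/f$, (A.3) proves (A.2). ∎

We now prove Lemma 5.2. Fix $\ell$ for the moment, and assume the three conditions in the last sentence of that lemma. Put $u_0=2^{1-i}r$. For $i\ge1$, no $u_0$-cell in $J$ is blocked at level $n-\ell$. We derive two estimates.

*A bound for large $i$.* Put $b=2^{\lfloor(i-1)/(\ell+1)\rfloor}$ and $u_j=b^ju_0$, so that $u_\ell\le r/b$. Suppose $b\ge4\ell$. At each nonnegative level $n-\ell+j$, $1\le j\le\ell$, require that all $u_j$-cells in $J$ be $u_{j-1}$-draining and that

$$c+\omega_{n-\ell+j}(J^*\cup J)\le\kappa\sqrt{br}/(4\ell).$$

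The left side bounds the queue throughout $J$, since $J^*$ is not blocked.

Apply Lemma 5.1(iii) level by level. Each application discards from the left of $J$ at most $u_j\le r/(4\ell)$ for rounding, and at most $r/(4\ell)$ for the initial run. So the right half of $J$ contains no $u_\ell$-cell blocked at level $n$, a contradiction.

Hence the event $E_i'$ that some requirement fails must occur. If $b<4\ell$, let $E_i'$ be the whole space. Lemmas 2.1(i) and 5.1(ii) give, uniformly in $r$,

$$\mathbb P(E_i')\le C_\ell2^i\exp\big(-\gamma_\ell2^{i/(2\ell+2)}\big). \tag{A.4}$$

If $n<\ell$, only the maximal depth is possible. In that case, take $E_i=E_i'$ for this depth and $E_i=\emptyset$ for the others.

*A bound for fixed $i$.* Let $n\ge\ell$, and relabel levels $n-\ell,\dots,n$ as $0,\dots,\ell$. Let $Z$ be the union of $Z_0(I)$ over the $u_0$-cells $I\subset J$ other than the first, with $Z=\emptyset$ for $i\le1$.

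On $J$, run queues $\widetilde Y_1,\dots,\widetilde Y_\ell$ by the rules of $Y$ from the initial values $c+\omega_j(J^*)$, with help offered to level $1$ exactly on $Z$. Then $Y_j\le\widetilde Y_j$ on $J$. Let $\sqrt r\,X_j$ be the time that $\widetilde Y_j$ spends at zero, and put $X_0=|Z|/\sqrt r$. Since $J$ is blocked at the top level, $X_\ell=0$. We define

$$E_i=E_i'\cap\{X_\ell=0\}.$$

This event is unfavorable and is determined by the required box.

Let $r\to\infty$ with $i,\ell$ fixed. All limits below are uniform in $\varepsilon\le r^{-1/2}$. Apply Lemma A.1 on each $u_0$-cell, or on $J$ if $i=0$. On the first cell, level $1$ plays the role of the level without help.

By (A.1), the counts of unused services and offered help differ from their compensators by $O(r^{1/4})$ in $L^2$ norm. By (A.2), the help offered while $\widetilde Y_j\le c$ has mean $o(\sqrt r)$. Flow balance and $\widetilde Y_j\ge0$ therefore show that, with probability tending to one,

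$$X_j\ge(\nu X_{j-1}+\xi_j)^+\quad(1\le j\le\ell),\qquad\xi_j=-1-\frac{\omega_j(J^*)+W_j(J)}{\sqrt r}. \tag{A.5}$$

The $\xi_j$ are i.i.d. By Lemma 2.1(i), they have uniformly exponential tails, and $\mathbb P(\xi_j\ge y)$ is bounded away from zero for each $y$.

Let $\phi(x)=\min(1,y/x)$ and $\nu'=(1+\nu)/2$. For $x\ge y$, Markov's inequality gives

$$\mathbb E\phi\big((\nu x+\xi_1)^+\big)\le(1/\nu'+C/y)\,\phi(x).$$

For $x<y$, the left side is at most $1-\frac12\mathbb P(\xi_1\ge2y)$. Fix $y$ large. Then $\phi$ contracts in mean by a constant factor under the map $x\mapsto(\nu x+\xi_1)^+$. As this map is monotone, (A.5) and $X_\ell=0$ hold together with probability at most $e^{-\gamma\ell}$.

They also imply $X_0\le\sum_j\nu^{-j}|\xi_j|$, and this sum has an exponential tail uniformly in $\ell$. By Lemma 5.1(i) applied to alternate cells, $X_0\ge\gamma2^{i/2}$ except with probability $Ce^{-\gamma2^i}$. Taking the geometric mean of the two bounds,

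$$\limsup_{r\to\infty}\sqrt{\mathbb P(E_i)}\le Ce^{-\gamma\ell}e^{-\gamma2^{i/2}}, \tag{A.6}$$

with $C,\gamma$ independent of $i$ and $\ell$. For $n<\ell$, (A.6) is trivial.

*Choice of constants.* By (A.4), dominated convergence applies to the sum in (5.3). Its limit superior as $r\to\infty$ is at most

$$Ce^{-\gamma\ell}\sum_{i\ge0}2^{(\alpha+1)i}e^{-\gamma2^{i/2}}\le e^{-\gamma\ell+C\alpha\log\alpha}.$$

Take $\ell=\alpha^2$, with $\alpha\ge1000$ so large that this is below $1/16$ and $\ell2^{-\alpha}\le1/8$. Then take $r_0$ to be a large power of two. ∎

### A.2 Proof of Lemma 5.4

Put $\delta=1/(4\ell(\alpha+1))$. Let $m$ be the least multiple of $4$ with $m\ge4(m_0+1)$ and $2^{\lfloor\delta m/2\rfloor}\ge\varepsilon^{-2}$. Then $m\asymp L$.

Relabel the levels as $1,\dots,m$, and take $a$ as the origin of time and of the cells. The lemmas above apply equally to this translated grid. Sites and $u$-cells are unchanged.

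*Initial queue lengths.* Let $d$ range over the $h\asymp L$ powers of two in $[\varepsilon^{-1.5},\varepsilon^{-1.9}/2]$. Since $[-u,0]$ is not blocked,

$$Y_j(d)\le x_{j,d}:=c+\omega_j([-u,d]).$$

Put $\zeta_{j,d}=1+\omega_j([d/2,d])/\sqrt d$, using $[-u,d]$ instead of $[d/2,d]$ for the smallest $d$. These variables are independent and have bounded exponential moments. By subadditivity, $\sum_dx_{j,d}/\sqrt d\le C\sum_d\zeta_{j,d}$. Thus, for a large constant $K\ge1$,

$$\mathbb P\Big(\sum_{j,d}x_{j,d}/\sqrt d>Kmh/2\Big)\le e^{-mh}. \tag{A.7}$$

Call $d$ *light* if $\sum_jx_{j,d}\le Km\sqrt d$. Off the event in (A.7), at least half of the scales are light.

Call $n_0\in\{0,\dots,m/2\}$ *admissible* for $d$ if $x_{n_0+j,d}\le8Kj\sqrt d$ for all $1\le j\le m-n_0$. Level $i$ rules out at most $x_{i,d}/(8K\sqrt d)$ values of $n_0$. So a light $d$ has at least $m/4$ admissible values. They are determined by the points before time $d$.

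*One attempt.* Fix $d$ and an admissible $n_0$, and work on the time interval $[d,2d]$. Call level $n_0+j$ *stage* $j$. Put

$$u_j=\max\{u,\ d2^{-\lfloor2\delta j\rfloor}\},\qquad R_j=\max\{u^2,\ d2^{-\lfloor\delta j\rfloor}\},\qquad s_j=\lfloor j/(2\ell)\rfloor.$$

For a constant $j_0\ge2\ell$, let $b_j=d$ for $j\le j_0$, and otherwise

$$b_j=b_{j-1}+R_j+9Kj\sqrt{d\,u_{j-1}}/\kappa+4s_jR_j.$$

If $j_0$ is large, then $b_j\le3d/2$ for all $j\le m$. Indeed, the geometrically decaying terms sum to at most $d/4$, and the floors $u,u^2$ contribute $O(m^2(u^2+\sqrt{du}))=o(d)$.

At a stage $j\le j_0$, require that $\omega([d,2d])\le Kj_0\sqrt d$, and that $W(I)\le-9Kj_0\sqrt d$ for every $u_{j_0}$-cell $I\subset[d,2d]$. At a stage $j>j_0$, require that:

- $\omega([d,2d])\le Kj\sqrt d$;
- every $R_j$-cell in $[d,2d]$ is $u_{j-1}$-draining;
- $F(n_0+j,I,R_j,s_j)$ occurs for no $u_j$-cell $I\subset[b_j,2d]$.

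The requirements at stage $j$ are favorable and are determined by $[d,2d]\times(n_0,n_0+j]$. We claim that, if they hold up to stage $j$, then

$$\text{no $u_j$-cell in $[b_j,2d]$ is blocked at stage $j$.} \tag{A.8}$$

For $j\le j_0$, the queue is at most $9Kj_0\sqrt d$ on $[d,2d]$, so (5.2) gives (A.8). For $j>j_0$, the queue is at most $9Kj\sqrt d$. By induction and Lemma 5.1(iii), no $R_j$-cell in $[b_j-4s_jR_j,2d]$ is blocked at stage $j$. The same holds at stages $j'\in[j/2,j)$ by (A.8), since $u_{j'}\le R_j$. Lemma 5.3 now gives (A.8) at stage $j$.

By Lemma 2.1(i), Lemma 5.1(ii) and (5.4), the requirements at a stage $j>j_0$ fail with probability at most

$$Ce^{-\gamma j}+C2^{\delta j}e^{-\gamma\sqrt{R_j/u_{j-1}}}+\frac du\Big(\frac{r_0}u\Big)^\alpha+4\cdot2^{2\delta(\alpha+1)j-j/\ell}\le Ce^{-\gamma j}. \tag{A.9}$$

Here we used $R_j/u_{j-1}\ge\min\{u,2^{\delta j-2}\}$ and $j\le m\le CL$. The constants do not depend on $j_0$. Fix $j_0$ so large that these bounds sum over $j>j_0$ to at most $1/2$.

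The first $j_0$ stages concern a bounded number of cells of length comparable to $d$. By Donsker's theorem and the full support of Wiener measure, their requirements hold with probability at least a constant $q_1>0$. By (2.1), all requirements up to level $m$ hold with probability at least $q_1/2$. We then say that the attempt *succeeds*.

Let $\tau$ be the first failed stage, with $\tau=\infty$ on success. By (A.9), there is a constant $\theta>0$ such that

$$\mathbb E[e^{\theta\tau};\tau<\infty]\le1-q_1/4. \tag{A.10}$$

*Repeated attempts.* For a light $d$, start at the least admissible $n_0$. After a failure at stage $\tau$, restart at the least admissible value not below $n_0+\tau$. Each attempt uses fresh levels, and a failed attempt passes over at most $\tau$ admissible values. If none succeeds, the failure times sum to at least $m/4$. By (A.10), conditionally on the points before time $d$, this has probability at most

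$$e^{-\theta m/4}\sum_{i\ge1}(1-q_1/4)^i\le Ce^{-\gamma m}.$$

Let $\mathcal H$ be the event that an attempt succeeds for some light $d$. The outcome for $d$ is determined by the points before time $2d$. Conditioning successively in increasing order of $d$ and using (A.7), we obtain

$$\mathbb P(\mathcal H^c)\le e^{-mh}+2^h(Ce^{-\gamma m})^{h/2}\le e^{-\gamma L^2}.$$

In a successful attempt, the last $m_0+1$ levels are stages $j\ge m/4$, where $u_j=u$. By (A.8), all sites in $[3d/2,2d]$ are clear at these levels. Their number is $d/(2U)\ge\varepsilon^{-0.3}$. ∎
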